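# The Curse of Dimensionality in Bayesian Optimization: Sharp Bayesian Regret Bounds in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Bayesian optimization (BO) are nearly tight when the dimension $d$ is fixed, but they do not say how many evaluations are needed when $d$ is large. We answer this question for sample paths of standard Gaussian process priors, with lower bounds against all adaptive policies and matching upper bounds.

On the unit cube, with an RBF, Matérn, or rational quadratic kernel of fixed lengthscale, the best policy with $\exp(d^\beta)$ evaluations, $0<\beta<1$, attains a fraction $\sqrt\beta+o(1)$ of the maximum.

For the RBF kernel on a ball, there is a sharp threshold when the radius equals the lengthscale. At every fixed ratio above it, relative regret $\varepsilon$ requires, and is achieved with, $d^{(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)}$ evaluations, as $d\to\infty$ and then $\varepsilon\to0$. Hence no polynomial budget gives vanishing relative regret. Randomized GP-UCB attains the optimal exponent within a factor of two.

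## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function $f$ using a Gaussian process (GP) model. Its basic guarantees assume that $f$ is drawn from the model and bound the regret through the maximum information gain (MIG) $\gamma_T$ (Srinivas et al., 2010).

Takeno et al. (2023) proved that a randomized upper confidence bound method, IRGP-UCB, has Bayesian cumulative regret $O(\sqrt{T\gamma_T\log|\mathcal X|})$ on a finite domain $\mathcal X$. They also observed that the relevant regime for BO is $T<|\mathcal X|$. This regime is unavoidable in high dimension, where even a coarse grid has exponentially many points.

Later work showed that MIG is loose in fixed dimension and that the regret for smooth kernels is $\widetilde O(\sqrt T)$ (Iwazaki, 2025; Takeno and Iwazaki, 2026; Zheng, 2026). The dependence on $d$ is hidden in the constants, and Iwazaki (2025) points out that his bounds need not be informative when $d$ and $T$ grow together. Meanwhile, experiments show that BO works well in high dimension if the lengthscale is proportional to the diameter of the domain (Hvarfner et al., 2024).

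These developments raise a basic question. Can a typical GP sample path be optimized with polynomially many evaluations, or is the curse of dimensionality real even when the prior is correct?

We determine the optimal Bayesian regret in this regime. Let $R$ be the size of the domain measured in lengthscales.

| Domain and kernel | Budget | Optimal regret divided by $\mathbb E\max f$ |
|---|---|---|
| Unit cube, fixed lengthscale | $\exp(d^\beta)$, $0<\beta<1$ | $1-\sqrt\beta+o(1)$ |
| Cube of diameter $R\to\infty$, $R^2\le d^{1+o(1)}$ | $d^\kappa$, $1\ll\kappa\le R^2$ | $1-\sqrt{\log\kappa/\log R^2}+o(1)$ |
| Ball of fixed radius $R>1$, RBF | $d^\kappa$, $\kappa$ fixed and large | $\exp(-\kappa\log\kappa+O(\kappa))$ |
| Ball of fixed radius $R\le1$, RBF | $O_\varepsilon(d)$ exact derivatives | at most $\varepsilon$ |

*Table 1: Bayesian regret as $d\to\infty$. The first three rows are new. The first two cover the RBF, Matérn, and rational quadratic kernels.*

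Our contributions are as follows:

- We find the best attainable value on a cube, including its leading constant (Theorem 4.1).
- We prove that a lengthscale proportional to the domain still requires superpolynomially many evaluations beyond a sharp threshold, and we identify the exponent (Theorem 4.2).
- We show that the MIG bound of IRGP-UCB is tight in this regime up to a factor of two in the exponent (Corollary 4.1).
- We give two inequalities that limit the set of inputs about which $T$ measurements can be informative (Lemmas 4.1 and 4.2).

The lower bounds allow exact observations, derivatives, and unlimited computation.

### 1.1 Related Work

Scarlett (2018) proved an $\Omega(\sqrt T)$ Bayesian lower bound in one dimension, and Zheng (2026) gives such a bound in any fixed dimension. Grünewälder et al. (2010) obtain a dimension-dependent lower bound for a specially constructed covariance. Frequentist lower bounds (Scarlett et al., 2017; Ma and Scarlett, 2026) use adversarial functions. Singhvi et al. (2026) compute the high-dimensional Bayes regret in a linear model. To our knowledge, no superpolynomial lower bound was known for sample paths of the standard priors.

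On a sphere, an isotropic GP is a spherical spin glass. We use the formula for its maximum due to Chen and Sen (2017) and Jagannath and Tobasco (2017). The threshold $R=1$ is the topological trivialization threshold (Fyodorov, 2015), below which message passing succeeds (Sellke, 2024).

Known hardness results for spin glasses use the overlap gap property and restrict the algorithm, for example to Lipschitz maps (Huang and Sellke, 2022). We restrict only the number of measurements. Addario-Berry and Maillard (2020) proved query lower bounds for Gaussian processes on trees.

Our proofs borrow the tensorization argument of King (2003) and the many-replica concentration argument of Subag (2024). Ramsey's theorem was combined with overlap gaps by Gamarnik and Kızıldağ (2023).

## 2 Background

### 2.1 Bayesian Optimization

Let $f\sim\mathcal{GP}(0,k)$ on a compact set $\mathcal X\subset\mathbb R^d$. A policy chooses $x_t$ from the past and observes $f(x_t)+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and fixed $\sigma>0$. After $T$ steps it recommends $\hat x\in\mathcal X$. We write $\mu_t$ and $\sigma_t^2$ for the posterior mean and variance. Distances are measured in lengthscales.

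**Assumption 2.1.** The kernel is $k(x,y)=\int e^{-u|x-y|^2/2}\,\pi(du)$. Here $\pi$ is a probability measure on $(0,\infty)$ that does not depend on $d$, and $\int(u^a+u^{-a})\,\pi(du)<\infty$ for some $a\in(0,1]$.

This covers the RBF kernel ($u=1$), every Matérn kernel ($1/u$ is Gamma distributed), and every rational quadratic kernel ($u$ is Gamma distributed).

### 2.2 Bayesian Regret and Linear Measurements

The Bayesian simple and cumulative regrets are
$$\mathrm{BSR}_T=\mathbb E[\max f-f(\hat x)],\qquad \mathrm{BCR}_T=\mathbb E\sum_{t\le T}[\max f-f(x_t)].$$
A star denotes the infimum over policies. Recommending a random query shows that $\mathrm{BSR}^*_T\le\mathrm{BCR}^*_T/T$.

Our lower bounds hold in a stronger model. Write $f(x)=\theta(\phi(x))$, where $\phi$ is a feature map and $\theta$ is a standard Gaussian (isonormal) process on its closed span. A *linear measurement* reveals $\theta(e)$ exactly, for an adaptively chosen vector $e$. A gradient costs $d$ measurements, and a noisy evaluation can be simulated by one.

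By Gram–Schmidt, we may take $e_1,e_2,\dots$ orthonormal. Let $P_t$ project onto the span of the first $t$ vectors. Then $P_t$ is known before the $t$-th answer, the answers are independent standard normals, and
$$\mu_t(x)=\sum_{i\le t}\theta(e_i)\langle e_i,\phi(x)\rangle.$$
Given the first $t$ answers, $\theta$ is still standard Gaussian on the range of $I-P_t$.

### 2.3 Preliminaries for Regret Analysis

We use Gaussian concentration and the Sudakov–Fernique (SF) inequality. SF says that, among Gaussian processes with a common mean function, larger increments give a larger expected maximum. The expected maximum of $n$ independent standard normals is $\sqrt{2\log n}+O(1)$.

Dudley's bound has the following consequence. Let $g$ be a centered GP on a set of diameter $O(R)$ in $\mathbb R^d$, with $R\ge1$. If its standard deviation is at most $\delta\le1$ and $\|g(x)-g(y)\|_{L^2}=O(|x-y|^a)$, then
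$$\mathbb E\sup|g|=O\big(\delta\sqrt{d\log(2R/\delta)}\big).\tag{1}$$

MIG is $\gamma_n=\max\frac12\log\det(I+\sigma^{-2}K)$, over Gram matrices $K$ of $n$ inputs. Put $C_1=2/\log(1+\sigma^{-2})$. The following bound is standard (cf. Vakili et al., 2021).

**Lemma 2.1.** Suppose that every $\phi(x)$, $x\in\mathcal X_0$, is within distance $\delta$ of a fixed $D$-dimensional subspace. Then, on $\mathcal X_0$,
$$\gamma_n\le\tfrac D2\log(1+n/\sigma^2)+n\delta^2/(2\sigma^2).$$
After $n$ maximum-variance queries, $\sup_{\mathcal X_0}\sigma_n^2\le C_1\gamma_n/n$.

*Proof.* The eigenvalues of $K$ are at most $n$, and those after the $D$-th sum to at most $n\delta^2$. For the second claim, the maximum variance is nonincreasing and $\sum_t\sigma_{t-1}^2(x_t)\le C_1\gamma_n$ (Srinivas et al., 2010). ∎

Call a function *admissible* on an interval if it is positive, continuous, concave, and nonincreasing there.

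**Theorem 2.1** (Chen and Sen, 2017; Jagannath and Tobasco, 2017). Let $\xi(q)=\sum_ja_jq^j$, with $a_j\ge0$ and $\sum_j2^ja_j<\infty$. Let $H$ be the centered GP on the unit sphere of $\mathbb R^d$ with covariance $\xi(\langle x,y\rangle)$. Then
$$\lim_{d\to\infty}\frac{\mathbb E\max H}{\sqrt d}=\inf_\chi\mathcal P_\xi(\chi),\qquad \mathcal P_\xi(\chi)=\frac12\Big[\xi'(0)\chi(0)+\int_0^1\Big(\xi''\chi+\frac1\chi\Big)\Big],$$
where $\chi$ ranges over the admissible functions on $[0,1]$.

The cited statements use a deterministic linear term. A Gaussian one gives the same limit, by rotation invariance and concentration of its norm.

### 2.4 IRGP-UCB

On a finite domain, IRGP-UCB maximizes $\mu_{t-1}+\zeta_t^{1/2}\sigma_{t-1}$, where $\zeta_t-2\log(|\mathcal X|/2)$ is exponential with mean 2. Theorem 4.2 of Takeno et al. (2023) gives
$$\mathrm{BCR}_T\le\sqrt{C_1\big(2+2\log(|\mathcal X|/2)\big)T\gamma_T}.\tag{2}$$

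## 3 Algorithm

One procedure attains both optimal rates.

**Algorithm 1.** The inputs are a set $\mathcal X_0\subset\mathcal X$ and an integer $n\le T$.

1. For $t\le n$, query a maximizer of $\sigma_{t-1}$ over $\mathcal X_0$.
2. Let $\hat x$ maximize $\mu_n$ over $\mathcal X$, and query $\hat x$ in all remaining steps.

Step 2 is the best possible recommendation given the data, so any other recommendation may be used to bound its regret. Step 1 is nonadaptive, so $\mathbb Ef(x_t)=0$ for $t\le n$. If $n=o(T)$, then $\mathrm{BCR}_T/T$ and $\mathrm{BSR}_T$ differ by $o(\mathbb E\max f)$.

## 4 Regret Analysis

We first consider a domain that spans many lengthscales, and then one that spans a fixed number.

### 4.1 Regret Bounds on the Cube

**Theorem 4.1 (Optimal regret on the cube).** Let Assumption 2.1 hold, $\mathcal X=[0,R/\sqrt d]^d$, and $T=d^\kappa$. Let $d,R,\kappa\to\infty$ with $R^2\le d^{1+o(1)}$. Then
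$$\mathbb E\max f=(1+o(1))\sqrt{d\log R^2},\qquad \sup_{\text{policies}}\mathbb Ef(\hat x)=(1+o(1))\sqrt{d\log\min\{\kappa,R^2\}}.$$
The second formula holds both for noisy evaluations and for linear measurements. Moreover, $\mathrm{BSR}^*_T$ and $\mathrm{BCR}^*_T/T$ both equal
$$\Big(1-\sqrt{\min\{1,\log\kappa/\log R^2\}}+o(1)\Big)\mathbb E\max f.$$

The proof is in Appendix A.

The unit cube with lengthscale $\ell$ has $R^2=d/\ell^2$. For fixed $\ell$, a fraction $\rho\in(0,1)$ of the maximum therefore costs $\exp(d^{\rho^2+o(1)})$ evaluations, and every polynomial budget attains a vanishing fraction. The model is still useful, since the best of $T$ random inputs has expected value at most $\sqrt{2\log T}$.

The key lemma bounds the volume on which the measurements explain a noticeable part of the variance.

**Lemma 4.1.** Suppose that $\pi$ is supported on $[1,\infty)$. Let $\alpha\ge16$ and $s=\frac12\log_2\alpha$. There is a universal $C$ such that every orthogonal projection $P$ of rank $T$ satisfies
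$$\int_{\mathbb R^d}|P\phi(x)|^{2\alpha}dx\le(C/\sqrt\alpha)^d\,T^{\alpha/s}.$$

*Proof.* Subscripts on operator norms denote Schatten norms, and primes denote conjugate exponents. Let $\Pi(x)$ project onto the feature vector of the one-dimensional RBF kernel at $x$.

*Step 1: one dimension.* Let $A\succeq0$ have $\|A\|_s=1$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put $Q(x)=\operatorname{tr}A\Pi(x)$. We claim that $\int Q^\alpha\le C/\sqrt\alpha$.

The Fourier transform of the kernel is at most $\sqrt{2\pi}$, so $\int\Pi(x)dx\preceq\sqrt{2\pi}\,I$. Jensen's inequality gives
$$\int Q^s\le\int\operatorname{tr}A^s\Pi(x)\,dx\le\sqrt{2\pi}.$$

If $\lambda_2\ge1/2$, then $Q^s\le\lambda_1^s\le1-\alpha^{-1/2}$. Hence $\int Q^\alpha\le\sqrt{2\pi}(1-\alpha^{-1/2})^{\alpha/s-1}\le C/\sqrt\alpha$.

Otherwise $Q\le(1+h^2)/2$, where $h(x)$ is the component of the feature vector along the top eigenvector. We have $h(x)^2+h(y)^2\le1+e^{-(x-y)^2/2}$. Thus $\{Q\ge1-t\}$ has diameter at most $\sqrt{12t}$ for $t\le1/8$, and
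$$\int Q^\alpha\le\int_0^\infty\alpha e^{-\alpha t}\sqrt{12t}\,dt+(7/8)^{\alpha-s}\sqrt{2\pi}\le C/\sqrt\alpha.$$
This proves the claim. By duality, with $c=(C/\sqrt\alpha)^{1/\alpha}$, every $g\ge0$ satisfies
$$\Big\|\int g(x)\Pi(x)dx\Big\|_{s'}\le c\|g\|_{L^{\alpha'}}.\tag{3}$$

*Step 2: tensorization.* Following King (2003), take vectors $v_i$ with Gram matrix $G$ and operators $B_i\succeq0$ with $\|B_i\|_{s'}=1$. Put $B=\operatorname{diag}(B_i)$. The operator $\sum_iv_iv_i^\top\otimes B_i$ has the same nonzero spectrum as $B^{1/2}(G\otimes I)B^{1/2}$.

The Lieb–Thirring inequality states that $\operatorname{tr}(B^{1/2}YB^{1/2})^r\le\operatorname{tr}B^rY^r$ for $B,Y\succeq0$ and $r\ge1$. It gives
$$\Big\|\sum_iv_iv_i^\top\otimes B_i\Big\|_{s'}^{s'}\le\sum_i(G^{s'})_{ii}=\Big\|\sum_iv_iv_i^\top\Big\|_{s'}^{s'}.$$
Absorb general norms $\|B_i\|_{s'}$ into the vectors and approximate integrals by sums. Together with (3), this gives, for $B(x)\succeq0$,
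$$\Big\|\int\Pi(x)\otimes B(x)dx\Big\|_{s'}\le c\,\big\|\,\|B(\cdot)\|_{s'}\big\|_{L^{\alpha'}}.\tag{4}$$

*Step 3: conclusion.* Since $u\ge1$, the kernel is the RBF kernel times a kernel with unit diagonal. We may therefore take
$$\phi(x)\phi(x)^\top=\Pi(x_1)\otimes\cdots\otimes\Pi(x_d)\otimes\Pi'(x),$$
where $\Pi'(x)$ is a rank-one projection. Applying (4) $d$ times and then Hölder's inequality yields $\int g|P\phi|^2\le T^{1/s}c^d\|g\|_{L^{\alpha'}}$. Duality finishes the proof. ∎

### 4.2 Regret Bounds on the Ball

Theorem 4.1 leaves open the possibility that bounded $R$ makes the problem polynomial. The next theorem rules this out.

**Theorem 4.2 (Optimal regret above the threshold).** Let $k$ be the RBF kernel and $\mathcal X$ a ball of fixed radius $R>1$. There are constants $c,C>0$, depending only on $R$, such that the following hold for every fixed integer $p\ge2$ as $d\to\infty$.

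1. If $T=o(d^p)$, every policy, even one using linear measurements, satisfies
$$\mathrm{BSR}_T\ge\big(c^p/p!-o(1)\big)\sqrt d.$$
2. If $T\ge d^{p-1}\log^3d$, Algorithm 1 with suitable inputs satisfies
$$\max\{\mathrm{BSR}_T,\ \mathrm{BCR}_T/T\}\le\big(C^p/p!+o(1)\big)\sqrt d.$$

The proof is in Appendix B.

Here $\mathbb E\max f=\Theta(\sqrt d)$. Let $\kappa^*(\varepsilon)$ be the infimum of the exponents $\kappa$ for which $d^\kappa$ evaluations give regret at most $\varepsilon\sqrt d$ for all large $d$. Stirling's formula gives
$$\kappa^*(\varepsilon)=(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).\tag{5}$$

For the lower bound, we reveal all of $f$ except its degree-$p$ part. That part decides which of many separated peaks is best. The following lemma shows that $o(d^p)$ measurements can nearly determine it at only $e^{o(d)}$ peaks.

**Lemma 4.2.** Fix $p\ge1$ and $q_1\in[0,1)$, and put $v=\frac14((1-q_1)/e)^p$. Let $\mathcal S$ be a finite set of unit vectors with pairwise inner products at most $q_1$. Suppose that every $x^{\otimes p}$, $x\in\mathcal S$, is within distance $\sqrt v$ of a subspace $W$ of dimension $N\ge1$. Then $\log|\mathcal S|\le C_{p,q_1}N^{1/p}$.

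*Proof.* We may assume that $n=\log|\mathcal S|$ is large. Let $Z$ be a standard Gaussian vector and $\mathbf H$ its $p$-th Hermite tensor. Thus $\langle x^{\otimes p},\mathbf H\rangle=\mathrm{He}_p(\langle x,Z\rangle)$ for unit $x$, where $\mathrm{He}_p$ is the monic Hermite polynomial. Also $\mathbb E\langle w,\mathbf H\rangle^2\le p!|w|^2$ for every tensor $w$.

SF and concentration give, as $n\to\infty$,
$$\mathbb E\max_{x\in\mathcal S}|\langle x^{\otimes p},\mathbf H\rangle|\ge(1-o(1))\big(2(1-q_1)n\big)^{p/2}.$$

Split $x^{\otimes p}$ into its projection on $W$ and a remainder. The projections contribute at most $\mathbb E|P_W\mathbf H|\le\sqrt{p!N}$. For the remainders, Gaussian hypercontractivity with exponent $r=2n/p$ gives the bound
$$|\mathcal S|^{1/r}r^{p/2}\sqrt{p!\,v}\le(2en)^{p/2}\sqrt v=\tfrac12\big(2(1-q_1)n\big)^{p/2}.$$
Comparing the three bounds proves the claim. ∎

The condition $R>1$ cannot be weakened. The next statement is essentially known (Sellke, 2024). Appendix C gives a short proof for completeness.

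**Proposition 4.1.** Let $k$ be the RBF kernel and $\mathcal X$ a ball of fixed radius $R\le1$. For every $\varepsilon>0$ and all large $d$, $O_\varepsilon(d)$ linear measurements suffice for $\mathrm{BSR}\le\varepsilon\sqrt d$.

### 4.3 Consequences for IRGP-UCB

**Corollary 4.1.** Run IRGP-UCB on a suitable finite net, and measure its regret against the maximum over $\mathcal X$.

1. In the setting of Theorem 4.1, $\mathrm{BCR}_T/T=o(\mathbb E\max f)$ if $\kappa\ge R^2\log R$.
2. In the setting of Theorem 4.2(2), $\mathrm{BCR}_T/T\le(C^p/\sqrt{p!}+o(1))\sqrt d$, where $C$ depends on $R$ and $\sigma$.

The proof is in Appendix C.

In the first case, every policy needs $\kappa\ge R^{2-o(1)}$. In the second, IRGP-UCB needs an exponent of at most $(2+o(1))\kappa^*(\varepsilon)$. Thus the growth of MIG with the dimension reflects a real cost, although MIG is loose for fixed $d$.

## 5 Conclusion

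We determined the optimal Bayesian regret in two high-dimensional regimes. With a fixed lengthscale, any fixed fraction of the maximum requires a stretched-exponential budget. For the RBF kernel on a ball, the cost of vanishing relative regret jumps from nearly linear to superpolynomial when the radius exceeds one lengthscale.

The results are asymptotic and count evaluations rather than computation. Theorem 4.2 is proved only for the RBF kernel on a ball and for fixed $p$. The thresholds for the cube and for Matérn kernels remain open, as does the necessity of the factor of two for IRGP-UCB.

## Appendix A: Proof of Theorem 4.1

### A.1 One Band of Lengthscales

**Lemma A.1.** Let $\pi$ be supported on $[1,U]$ and let $\eta\in(0,1/2]$. Suppose that $d\ge\max\{4U,256\}$ and $2\le\kappa\le d/(16\log d)$. On any compact domain, every policy with $T=d^\kappa$ linear measurements satisfies
$$\mathbb Ef(\hat x)\le\frac{e^{U\eta^2}}{1-\eta}\sqrt{d\log(2\kappa\log\kappa)}+C_{U,\eta}\sqrt d.$$

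*Proof.* Let $z\sim\mathcal N(0,\eta^2I/d)$ be independent of everything else. By Gaussian convolution, we can realize $f(x)=\mathbb E_zf^\sharp(x+z)$, where $f^\sharp$ has kernel
$$\int(1-2u\eta^2/d)^{-d/2}\exp\Big(-\frac{u|x-y|^2}{2(1-2u\eta^2/d)}\Big)\pi(du).$$
Its standard deviation $w$ is at most $e^{U\eta^2}$. Lemma 4.1 applies to the feature map $\phi$ of $f^\sharp/w$. Measurements of $f$ are measurements of $f^\sharp/w$. If $\mu$ is the final posterior mean of the latter, then $\mathbb Ef(\hat x)=w\,\mathbb E\mu(\hat x+z)$.

Put $Q_t(x)=|P_t\phi(x)|^2$. We have $\mu=\sum_{j\ge0}M_j$, where
$$M_j(x)=\sum_{t\le T}\theta(e_t)\langle e_t,\phi(x)\rangle\,\mathbf 1\{\eta^{2j+2}<Q_t(x)\le\eta^{2j}\}.$$
The coefficients are predictable, their squares sum to at most $\eta^{2j}$, and they vanish until $Q_t(x)$ exceeds $\eta^{2j+2}$. Conditioning just before that step gives, for $y>0$,
$$\Pr(M_j(x)>\eta^jy)\le e^{-y^2/2}\Pr(Q_T(x)>\eta^{2j+2})\le e^{-y^2/2}\eta^{-(2j+2)\alpha}\,\mathbb EQ_T(x)^\alpha.$$

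Given the measurements and $\hat x$, the density of $\hat x+z$ is at most $(d/\eta^2)^{d/2}$. Integrating over $x$ and applying Lemma 4.1 yields
$$\Pr(M_j(\hat x+z)>\eta^jy)\le B\,\eta^{-(2j+2)\alpha}e^{-y^2/2},\qquad B=\Big(\frac{C^2d}{\alpha\eta^2}\Big)^{d/2}T^{\alpha/s}.$$
For $16\le\alpha\le d$, integrating in $y$ and summing over $j$ gives
$$\mathbb E\mu(\hat x+z)\le\sum_{j\ge0}\eta^j\Big(\sqrt{2\log B}+\sqrt{4(j+1)\alpha\log(1/\eta)}+2\Big)\le\frac{\sqrt{2\log B}}{1-\eta}+C_\eta\sqrt d.$$

Choose $\alpha=d/\kappa$ if $\kappa\le\sqrt d$, and $\alpha=d/\log T$ otherwise. In both cases $\alpha\ge16$, $(\alpha/s)\log T=O(d)$, and $d/\alpha\le2\kappa\log\kappa$. Hence $2\log B\le d\log(2\kappa\log\kappa)+O_\eta(d)$. ∎

### A.2 The Maximum

Assumption 2.1 implies $\|f(x)-f(y)\|_{L^2}=O(|x-y|^a)$. The cube has an $\eta$-net with at most $(3R/\eta)^d$ points. Apply (1) to the process $f(x)-f(y)$ indexed by pairs with $|x-y|\le\eta$. The expected discretization error is $O(\eta^a\sqrt{d\log(R/\eta)})$. Letting $\eta\to0$ slowly gives $\mathbb E\max f\le(1+o(1))\sqrt{2d\log R}$.

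Conversely, a volume comparison gives at least $(cR/D)^d$ points of the cube at mutual distance at least $D$. Their correlations tend to zero as $D\to\infty$. SF with $D=\log R$ gives the matching lower bound.

### A.3 Upper Bound on the Attainable Value

If $\kappa\ge R^2$ or $\kappa>d/(16\log d)$, then $\log\min\{\kappa,R^2\}=(1+o(1))\log R^2$, and Section A.2 suffices.

Otherwise, fix $J$ and write $f$ as a sum of independent processes. One corresponds to $u\in[2^{-J},2^J)$, and the others to the remaining bands $[2^j,2^{j+1})$. Band $j$ has variance $w_j=O(2^{-a|j|})$. By (1), the series converges in expected supremum norm on $\mathcal X$.

Given all other components, the policy makes $T$ linear measurements of any one component. Lemma A.1 does not depend on the domain, so it applies to each component after rescaling. We use a small $\eta$ for the central component, and $U=2$, $\eta=1/2$ for the others. This gives
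$$\limsup\frac{\mathbb Ef(\hat x)}{\sqrt{d\log\kappa}}\le\frac{e^{4^J\eta^2}}{1-\eta}+C\sum_{|j|\ge J}\sqrt{w_j}.$$
Let $\eta\to0$ and then $J\to\infty$.

### A.4 Lower Bound on the Attainable Value

Run Algorithm 1 with $n=\lceil\sqrt T\rceil$ on $\mathcal X_0=[0,r/\sqrt d]^d$, where $r^2=\min\{R^2,\kappa/\log\kappa\}$. Put $p=\lfloor\kappa/8\rfloor$.

Use the Fourier features $e^{i\langle\omega,x\rangle}$, with $\omega\sim\mathcal N(0,uI)$ and $u\sim\pi$. Approximate them by their Taylor polynomials of degree below $p$ when $u\le U$, and by zero otherwise. The approximations span at most $(d+1)^p\le T^{1/4}$ dimensions. The Taylor remainder is at most $|\langle\omega,x\rangle|^p/p!$, so the squared error on $\mathcal X_0$ is at most
$$\pi(u>U)+(2Ur^2)^p/p!.\tag{6}$$
This tends to zero if $U\to\infty$ slowly.

Lemma 2.1 now gives $\sup_{\mathcal X_0}\sigma_n=o(1)$. Posterior increments are no larger than prior increments, so (1) gives $\mathbb E\sup_{\mathcal X_0}|f-\mu_n|=o(\sqrt{d\log r})$. By Section A.2,
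$$\mathbb Ef(\hat x)=\mathbb E\max\mu_n\ge(1-o(1))\sqrt{d\log r^2}.$$
Since $\log r^2\sim\log\min\{\kappa,R^2\}$, this matches Section A.3. The regret statements follow from Sections 2.2 and 3. ∎

## Appendix B: Proof of Theorem 4.2

Rescale to the unit ball and put $\lambda=R^2$. Then
$$f(x)=e^{\lambda(1-|x|^2)/2}H(x),\qquad H(x)=\sum_{j\ge0}\sqrt{a_j}\,\langle\theta_j,x^{\otimes j}\rangle,\qquad a_j=\frac{e^{-\lambda}\lambda^j}{j!},$$
with independent standard Gaussian tensors $\theta_j$. The covariance of $H$ is $\xi(\langle x,y\rangle)$, where $\xi(q)=e^{\lambda(q-1)}$.

We call $\langle x,y\rangle$ the *overlap*. Maxima are over the unit sphere unless stated otherwise. The constants $c,C$ depend only on $\lambda$, and "w.h.p." means with probability tending to one as $d\to\infty$ with $p$ fixed. By Dudley's bound and concentration, $f$, $H$, and the subseries of $H$ are $C\sqrt d$-Lipschitz on the ball, both w.h.p. and in expectation.

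### B.1 The Variational Problem

**Lemma B.1.** Let $\lambda>1$. There are $L,m>0$ and $q_0\in(0,1)$ such that
$$\chi_0(q)=L+m(1-\max\{q,q_0\})$$
minimizes $\mathcal P_\xi$. Write $E_*=\mathcal P_\xi(\chi_0)$. For every $q\in(0,1)$, some $\chi$ that is admissible separately on $[0,q]$ and on $[q,1]$ satisfies
$$\mathcal P_\xi(\chi)\le E_*-\Delta(q),\qquad\Delta(q)=c(q-q_0)^2(1-q).$$

*Proof.* *Construction.* For $\alpha>0$, choose $\beta>0$ so that the densities on $[0,1]$ proportional to $e^{-\alpha t}$ and to $(1+\beta t)^{-2}$ have equal means. The second mean decreases strictly from $1/2$ to $0$. Thus $\beta$ is unique and continuous in $\alpha$, and it tends to zero with $\alpha$.

Define $q_0$ by $q_0/(1-q_0)=(1+\beta)/(e^\alpha-1)$. The quantity $\alpha/(1-q_0)$ tends to $1$ as $\alpha\to0$ and to infinity as $\alpha\to\infty$. Choose $\alpha$ so that it equals $\lambda$. Define $L$ by $\xi'(q_0)=q_0/(L(1+\beta))^2$, and put $m=L\beta/(1-q_0)$.

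Let
$$G(q)=\xi'(q)-\int_0^q\chi_0^{-2},\qquad J(q)=\int_q^1G.$$
The choice of $L$ gives $G(q_0)=0$. Also $G(1)=0$, because
$$\int_{q_0}^1\chi_0^{-2}=\frac{1-q_0}{L^2(1+\beta)}=\xi'(1)-\xi'(q_0).$$
Substitute $t=(1-q)/(1-q_0)$. Equality of the two means then shows that $G'$ is orthogonal to all affine functions on $[q_0,1]$. In particular, $J(q_0)=0$.

*Signs.* On $[q_0,1]$, $G'$ has the sign of the strictly concave function $\chi_0-(\xi'')^{-1/2}$. Orthogonality forces at least two sign changes. Hence the pattern is $-,+,-$, with $G'(q_0)<0$ and $G'(1)<0$. It follows that $J>0$ on $(q_0,1)$.

On $[0,q_0]$, $G'$ is increasing and hence negative. Thus $G>0$ and $J>0$ on $[0,q_0)$.

*Optimality.* For admissible $\chi$, convexity of $1/\chi$ and integration by parts give
$$2\mathcal P_\xi(\chi)-2\mathcal P_\xi(\chi_0)\ge\int_0^1G\cdot(-\chi')-mJ(q_0).$$
The function $-\chi'$ is a nonnegative mixture of indicators of intervals $[q,1]$. Since $J\ge0$ and $J(q_0)=0$, the right side is nonnegative.

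*Splitting at $q$.* Add a constant $t$ to $\chi_0$ on $[q,1]$. For small $|t|$, this changes $2\mathcal P_\xi$ by at most $-tG(q)+Ct^2(1-q)$. If $q\ge q_0$, we may instead add $s\mapsto t(s-q)$ with $|t|\le m$, which gives at most $-tJ(q)+Ct^2(1-q)$.

Both $G(q)$ and $J(q)$ are $O(1-q)$. A suitable small $t$ therefore gains $cG(q)^2/(1-q)$ in the first case and $cJ(q)^2/(1-q)$ in the second. Use the first bound on $[0,q_0]$ and near the simple zeros $q_0$ and $1$ of $G$. Use the second elsewhere. ∎

Put
$$D_j=\int_0^1(q^j)''\chi_0(q)\,dq=jL+m(1-q_0^j),\qquad j\ge2.$$
Suppose that $\widetilde H$ has coefficients $a_j+t_j\ge0$, where only finitely many $t_j$ are nonzero, all with $j\ge2$. Testing Theorem 2.1 with $\chi_0$ gives, w.h.p.,
$$\max\widetilde H\le\Big(E_*+\tfrac12\sum_jt_jD_j+o(1)\Big)\sqrt d.\tag{7}$$

### B.2 Structure of the Near-Maximizers

It suffices to prove the lower bound for large $p$, since smaller $p$ then follow by decreasing $c$. Write
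$$H=H_0+\sqrt b\,h,\qquad b=a_p,\qquad h(x)=\langle\theta_p,x^{\otimes p}\rangle.$$

We have $H_0=2H-(H_0+2\sqrt b\,h)$. Apply (7) to the process in parentheses. W.h.p., every unit $x$ with $H(x)\ge(E_*-b)\sqrt d$ belongs to
$$A=\{x:|x|=1,\ H_0(x)\ge(E_*-\varepsilon)\sqrt d\},\qquad\varepsilon=Cpb.\tag{8}$$
Let $\mathcal C$ be a maximal $r$-separated subset of $A$, where $r=C'\sqrt\varepsilon$ and $C'$ is a large constant. Both sets depend only on $H_0$.

**Lemma B.2.** W.h.p., $\mathcal C$ can be partitioned into a number of classes bounded independently of $d$, such that distinct points of a class have overlap within $\delta:=8\sqrt r$ of $q_0$.

*Proof.* *Step 1: equal overlaps.* This step follows Subag (2024). We claim that there are $K$ and $\eta'>0$ with the following property. W.h.p., any $K$ unit vectors whose overlaps are within $\eta'$ of a common $q\in[0,1]$ satisfy
$$\frac1K\sum_iH_0(x_i)\le(E_*-\Delta(q)+\varepsilon)\sqrt d.\tag{9}$$

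First fix $q\in(0,1)$ and $x_0$ with $|x_0|^2=q$. Consider $x_i=x_0+z_i$, where $x_0,z_1,\dots,z_K$ are mutually orthogonal and $|z_i|^2=1-q$. Let $\Psi(x_0)$ be the supremum of $K^{-1}\sum_i(H_0(x_i)-H_0(x_0))$ over such $z_i$. The summands are uncorrelated and have variance at most one. Hence
$$\Pr\big(\Psi(x_0)>\mathbb E\Psi(x_0)+\eta\sqrt d\big)\le e^{-K\eta^2d/2}.$$
For large $K$, a union bound covers an $\eta$-net of the sphere $|x_0|^2=q$.

Let $\xi_0(q)=\xi(q)-bq^q$ with the exponent $q$ replaced by $p$; that is, $\xi_0$ is the covariance function $\xi(q)-bq^p$ of $H_0$. For $z\perp x_0$, the process $H_0(x_0+z)-H_0(x_0)-\langle\nabla H_0(x_0),z\rangle$ has covariance
$$\xi_0(q+\langle z,z'\rangle)-\xi_0(q)-\xi_0'(q)\langle z,z'\rangle.$$
The omitted linear terms contribute at most $C\sqrt{d/K}$ to $\mathbb E\Psi(x_0)$.

Apply Theorem 2.1 to this process and to $H_0$ on the sphere of radius $\sqrt q$. After a change of variables, the two functionals are the parts of $\mathcal P_{\xi_0}$ on $[q,1]$ and on $[0,q]$. Since $\mathcal P_{\xi_0}\le\mathcal P_\xi$, Lemma B.1 bounds the sum of their infima by $E_*-\Delta(q)$. Taking $\eta$ small and then $K$ large proves (9), with slack $\varepsilon/2$, for these configurations with $x_0$ in the net.

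Apply this on a fine finite grid of values of $q$. For fixed $K$, configurations with close Gram matrices are close up to an isometry, by continuity of the matrix square root. A rotation within $\eta$ of the identity then moves $x_0$ into the net. The Lipschitz bound gives (9) in general.

*Step 2: Ramsey's theorem.* For points of $A$, (9) forces $\Delta(q)\le2\varepsilon$. Thus $|q-q_0|\le C\sqrt\varepsilon$ or $1-q\le C\varepsilon$. For points of $\mathcal C$, the second case is excluded when $C'$ is large.

Color pairs of points by short intervals containing their overlaps. A large set cannot have all overlaps below a fixed negative number. Put $n=\lceil1/r\rceil+1$. Ramsey's theorem gives $K_1$, independent of $d$, such that:

(∗) Any $K_1$ points of $\mathcal C$ include $n$ points whose overlaps are all within $r$ of $q_0$.

*Step 3: partition.* Choose points of $\mathcal C$ greedily, each at squared distance more than $1-q_0+4r$ from the span of its predecessors. Among $n$ points as in (∗), each is within squared distance $1-q_0+4r$ of the mean of the others. The selection therefore stops before $K_1$ points.

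Let $V$ be their span, and write $y=y_V+y_\perp$. Then $|y_V|^2\ge q_0-4r$ for all $y\in\mathcal C$. Divide $\mathcal C$ into boundedly many cells, in each of which the vectors $y_V$ have diameter at most $r$. Cells with fewer than $K_1$ points are split into singletons.

In any other cell, the mean of $n$ points from (∗) has squared norm at most $q_0+2r$. Therefore
$$q_0-5r\le\langle y_V,y'_V\rangle\le q_0+4r$$
throughout the cell.

Join two points of a cell if $|\langle y_\perp,y'_\perp\rangle|>3\sqrt r$. Suppose that $y$ has $2K_1$ neighbors. Then $K_1$ of these inner products have the same sign, and (∗) selects $n$ of those neighbors. Their perpendicular components have mutual inner products at most $6r$, so their mean has norm at most $\sqrt{7r}<3\sqrt r$. This contradicts its inner product with $y_\perp$.

The graph thus has bounded degree. A greedy coloring gives classes whose overlaps are within $5r+3\sqrt r\le\delta$ of $q_0$. ∎

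### B.3 Lower Bound on the Sphere

In this subsection $\hat x$ is a unit vector. Condition on the policy's randomization and on an $H_0$ for which Lemma B.2 holds and $\max H_0\le C\sqrt d$. The policy then makes $T=o(d^p)$ linear measurements of $\theta_p$. By (8), we may assume that $A$ is nonempty.

Take $v$ from Lemma 4.2 with $q_1=(1+q_0)/2$, and put
$$\tau^2=1-q_0^p+3p\delta-v,\qquad\tilde\tau^2=1-q_0^p-p\delta-v/2.$$
The number $v$ decays exponentially in $p$, whereas $r$ and $\delta$ decay faster than any exponential. For large $p$, therefore, all overlaps within a class lie in $[0,q_1]$, and
$$\tilde\tau-\tau\ge v/8\ge3r\sqrt p.\tag{10}$$

*Step 1: what the policy can select.* For $y\in\mathcal C$, let $w_y$ be the average of $x^{\otimes p}$ over the class of $y$, and put $\psi_y=y^{\otimes p}-w_y$. Expanding the square and using Lemma B.2 gives $|\psi_y|^2\le1-q_0^p+3p\delta$.

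Let $\hat y\in\mathcal C$ be nearest to $\hat x$, and append $\psi_{\hat y}$ as measurement $T+1$. Let $t(y)$ be the first $t\ge1$ with $|(I-P_t)\psi_y|^2<v$, or $T+2$ if there is none. Then $t(\hat y)\le T+1$. Decompose
$$h(y)=\langle\theta_p,w_y\rangle+X_y+\langle\theta_p,(I-P_{t(y)-1})\psi_y\rangle,\qquad X_y=\sum_{t<t(y)}\langle\theta_p,e_t\rangle\langle e_t,\psi_y\rangle.$$

The first term takes boundedly many values, each Gaussian with variance at most one.

The coefficients in $X_y$ are predictable, and their squares sum to at most $\tau^2$. Thus $X_y$ is sub-Gaussian with variance parameter $\tau^2$.

For $t\le T+1$, the set $\{y:t(y)=t\}$ is known before the $t$-th answer. Apply Lemma 4.2 in each class, with $W=\operatorname{range}P_t+\mathbb Rw_y$. This set has $\exp(O((T+2)^{1/p}))=e^{o(d)}$ elements. Given the first $t-1$ answers, the third term for each of them is centered Gaussian with bounded variance. A union bound over these points and the polynomially many $t$ gives, w.h.p.,
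$$h(\hat y)\le X_{\hat y}+o(\sqrt d).\tag{11}$$

*Step 2: a comparison process.* Let $\tilde h$ be an independent GP with covariance function
$$\zeta(q)=(1-v)q^p+\tfrac v2(1+2pr^2)q^{2p},$$
and put $\widetilde H=H_0+\sqrt b\,\tilde h$. We have
$$\zeta(1)-\zeta(q)=(1-q^p)\Big[1-v+v(1+2pr^2)\frac{1+q^p}2\Big].$$
This is at least $1-q^p$ when $q\ge1-2r^2$. It is at least $\tilde\tau^2$ when $|q-q_0|\le\delta$.

Define
$$Y_y=\max_{x\in A,\ |x-y|\le r}\big[H_0(x)+\sqrt b\,(h(x)-h(y))\big],\qquad M_y=\mathbb E[Y_y\mid H_0].$$
Define $\widetilde Y_y$ in the same way using $\tilde h$. The first increment bound and SF give $\mathbb E[\widetilde Y_y\mid H_0]\ge M_y$. By Gaussian concentration, $Y_y$ and $\widetilde Y_y$ are sub-Gaussian about their means, with variance parameters $bpr^2$ and $2bpr^2$.

Divide each class into groups according to $\lfloor M_y\rfloor$. There are $O(\sqrt d)$ groups. For a group of $n$ points, write $\Lambda=\sqrt{2\log n}$. Union bounds show that, w.h.p., in every group and for every member $y$,
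$$X_y\le\tau\Lambda+o(\sqrt d),$$
$$Y_y\le M_y+r\sqrt{bp}\,\Lambda+o(\sqrt d),\qquad\widetilde Y_y\ge M_y-r\sqrt{2bp}\,\Lambda-o(\sqrt d).$$
The second increment bound, SF, and concentration show that every group also contains a point with $\tilde h(y)\ge\tilde\tau\Lambda-o(\sqrt d)$.

Suppose that $\hat x\in A$, so that $|\hat x-\hat y|\le r$. Use (11) and these bounds in the group of $\hat y$:
$$H(\hat x)\le Y_{\hat y}+\sqrt b\,h(\hat y)\le M_{\hat y}+\sqrt b\,(\tau+r\sqrt p)\Lambda+o(\sqrt d),$$
$$\max\widetilde H\ge M_{\hat y}+\sqrt b\,(\tilde\tau-r\sqrt{2p})\Lambda-o(\sqrt d).$$
By (10), $H(\hat x)\le\max\widetilde H+o(\sqrt d)$.

*Step 3: the comparison process has a smaller maximum.* Remove the conditioning and apply (7) to $\widetilde H$. The correction to $E_*$ is
$$\frac{bv}2\Big[\frac{1+2pr^2}2D_{2p}-D_p\Big].$$
The terms $pL$ cancel and $p^2r^2\to0$, so the bracket tends to $-m/2$ as $p\to\infty$. For large $p$, the correction is at most $-mbv/8$.

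If $\hat x\notin A$, then (8) gives $H(\hat x)<(E_*-b)\sqrt d$. In both cases, w.h.p.,
$$H(\hat x)\le(E_*-cbv+o(1))\sqrt d.\tag{12}$$

### B.4 From the Sphere to the Ball

On the sphere of radius $t$, $f$ has covariance function $e^{\lambda t^2(q-1)}$, where $q$ is the cosine of the angle. For $u\in[0,2]$,
$$1-e^{-\lambda t^2u}\le\big(1-e^{-2\lambda}(1-t^2)\big)(1-e^{-\lambda u}).$$
SF, concentration, and the Lipschitz bound now give, w.h.p. and uniformly in $t$,
$$\max_{|x|=t}f\le(E_*-c(1-t)+o(1))\sqrt d.$$
Since $\sup|f|/\sqrt d$ is bounded in $L^2$, such bounds pass to expectations. In particular, $\mathbb E\max_{\mathcal X}f=(E_*+o(1))\sqrt d$.

For an arbitrary recommendation, put $t=|\hat x|$ and apply (12) to a nearest unit vector. W.h.p.,
$$\frac{f(\hat x)}{\sqrt d}\le E_*+\min\{-c(1-t),\ -cbv+C(1-t)\}+o(1)\le E_*-c'bv+o(1).$$
Finally, $c'bv\ge c^p/p!$ for a sufficiently small $c$. This proves part 1.

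### B.5 Upper Bound

Split $H=H_{<p}+H_{\ge p}$ by degree. Run Algorithm 1 with $n=\lceil d^{p-1}\log^2d\rceil$ on the ball of radius $\eta$. There, the low-degree part of $f$ has rank at most $(d+1)^{p-1}$, and the remainder has standard deviation $O(\eta^p)$. By Lemma 2.1, the posterior standard deviations of $f$, and hence of $H_{<p}$, are $O(\eta^p)+o(1)$ on this ball.

For unit $x$, Lagrange interpolation expresses $H_{<p}(x)$ through its values at $i\eta x/p$, $1\le i\le p$, with coefficients $O_p(\eta^{1-p})$. If $\eta\to0$ slowly, its posterior standard deviation is therefore $o(1)$ uniformly on the sphere.

Let $x'$ maximize the posterior mean of $H_{<p}$ on the sphere. By (1), $\mathbb EH_{<p}(x')\ge\mathbb E\max H_{<p}-o(\sqrt d)$. Since $H_{<p}-H_{\ge p}$ has the law of $H$,
$$\mathbb EH(x')=2\,\mathbb EH_{<p}(x')-\mathbb E(H_{<p}-H_{\ge p})(x')\ge2\,\mathbb E\max H_{<p}-\mathbb E\max H-o(\sqrt d).$$

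Put $\rho=\sum_{j\ge p}ja_j/a_1\le C^p/p!$. The inequality $1-q^j\le j(1-q)$ and SF give $\mathbb E\max H\le\sqrt{1+\rho}\;\mathbb E\max H_{<p}$. The regret of $x'$ is thus at most $(\rho E_*+o(1))\sqrt d$. Since $n=o(T)$, Section 3 gives part 2. ∎

## Appendix C: Remaining Proofs

### C.1 Proof of Proposition 4.1

Use the notation of Appendix B, now with $\lambda\le1$. SF against a linear process gives $\mathbb E\max_{\mathcal X}f\le\sqrt{\lambda d}$.

Start with a unit vector $x_1=z_1$. Suppose that we have orthonormal $z_1,\dots,z_j$ and distinct unit vectors $x_1,\dots,x_j$ in their span. Apply Gram–Schmidt to the functions $\xi'(\langle x_i,\cdot\rangle)$ in the reproducing kernel Hilbert space of $\xi'(\langle x,y\rangle)$. This gives $\ell_j=\sum_{i\le j}\beta_{ji}\xi'(\langle x_i,\cdot\rangle)$.

Measure the projection $g_j$ of $\sum_i\beta_{ji}\nabla H(x_i)$ onto $\{z_1,\dots,z_j\}^\perp$, which takes at most $d$ measurements. Put
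$$z_{j+1}=g_j/|g_j|,\qquad x_{j+1}=\lambda^{-1/2}\sum_{i\le j}\ell_i(x_j)z_{i+1}.$$
Then $\langle x_{i+1},x_{j+1}\rangle=\xi'(\langle x_i,x_j\rangle)/\lambda$. Hence the $x_j$ are distinct unit vectors, and $\langle x_i,x_j\rangle=s_i$ for $i<j$, where $s_1=0$ and $s_{i+1}=e^{\lambda(s_i-1)}$. Since $\lambda\le1$, we have $s_i\uparrow1$.

If $w\perp y$, then $\operatorname{Cov}(\partial_wH(x),\partial_{w'}H(y))=\xi'(\langle x,y\rangle)\langle w,w'\rangle$. The measurements are therefore orthonormal. Consequently $\mathbb E|g_j|\sim\sqrt d$, and the posterior mean of $H$ after $n$ rounds is $\sum_{j\le n}\ell_j(x)\langle g_j,x\rangle$.

The numbers $\ell_j(x_i)$ are deterministic and independent of $d$. Thus
$$\frac{\mathbb Ef(x_{n+1})}{\sqrt d}\to\lambda^{-1/2}\sum_{j\le n}\ell_j(x_{n+1})\ell_j(x_n)=\sqrt\lambda\,s_{n+1}.$$
Take $n$ large. ∎

### C.2 Proof of Corollary 4.1

For part 1, use the net of Section A.2, whose logarithmic size is $O(d\log R)$. Its discretization error is $o(\mathbb E\max f)$. If $\kappa\ge R^2\log R$, then (6) tends to zero with $r=R$. Lemma 2.1 gives $\gamma_T=o(T)$, and (2) proves the claim.

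For part 2, use a $1/p!$-net of the unit ball. Its logarithmic size is at most $d\log(3\,p!)$, and its expected discretization error is at most $C\sqrt d/p!$. The terms of $f$ of degree at least $p$ have total variance at most $\lambda^p/p!$. Lemma 2.1 gives $\gamma_T/T\le\lambda^p/(2\sigma^2p!)+o(1)$, and substitution into (2) finishes the proof. ∎
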